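# A Sharp Threshold for the Endpoint Condition and Superpolynomial Lower Bounds for Split Equality Problems with Multi-Valued Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how far the endpoint condition $Tp=\{p\}$ can be relaxed in split equality problems for generalized mixed equilibria and fixed points of multi-valued quasi-nonexpansive mappings. We work in Hilbert spaces of unrestricted dimension and count the evaluations needed to reach residual $\varepsilon$. Suppose that the mappings have convex values of dimension at most $k$, that some solution has norm at most $R$, and that the values at this solution lie within distance $\delta$ of it. For small $\varepsilon/R$ there is a sharp threshold $\delta_*=\frac{k+1}{2k}\frac{\varepsilon^2}{R}$. If $\delta$ is below it by a fixed factor, a centroid method needs $O(R^2/\varepsilon^2)$ evaluations. If $\delta$ is above it by a fixed factor, the optimal number is $\exp(\Theta(kR^2/\varepsilon^2))$, even for randomized methods. When $\delta$ is unrestricted, we also show that *nonexpansive* mappings admit no bound polynomial in $R/\varepsilon$ for any fixed $k\ge3$.

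2020 *Mathematics Subject Classification.* 47H04, 47H10, 47J25, 65Y20.

*Key words and phrases.* Split equality problem; multi-valued mapping; endpoint condition; oracle complexity.

## 1. INTRODUCTION

The split equality problem, introduced by Moudafi [7], asks for points $p$ and $q$ in two given sets such that $Sp=Kq$, where $S$ and $K$ are bounded linear mappings. In much of the later work these sets consist of equilibria and of fixed points of multi-valued mappings.

We first fix the notation. Let $C$ and $D$ be nonempty, closed and convex subsets of real Hilbert spaces $E_1$ and $E_2$. Write $CB(C)$ for the family of nonempty, closed, convex and bounded subsets of $C$, and $\mathcal H$ for the Pompeiu–Hausdorff metric. A mapping $T:C\to CB(C)$ with fixed point set $F(T)=\{p:p\in Tp\}$ is called

- *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;
- *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\mathcal H(Tx,Tp)\le\|x-p\|$ for all $x\in C$ and $p\in F(T)$.

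It satisfies the *endpoint condition* if $Tp=\{p\}$ for every $p\in F(T)$. For
$$H(x,y)=F(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle,$$
the solution set of the generalized mixed equilibrium problem is $GMEP(H)=\{x\in C:H(x,y)\ge0\ \forall y\in C\}$.

Zegeye, Sangago, Zegeye, Woldeamanuel and Kaelo [15] considered the set $\Omega$ of pairs $(p,q)$ such that
$$p\in\bigcap_{i=1}^N\big(GMEP(H_{1,i})\cap F(T_i)\big),\qquad q\in\bigcap_{i=1}^N\big(GMEP(H_{2,i})\cap F(G_i)\big),\qquad Sp=Kq. \tag{1.1}$$
They work with quasi-Bregman nonexpansive mappings in Banach spaces. For the Bregman function $\frac12\|\cdot\|^2$ on a Hilbert space, these are the quasi-nonexpansive mappings. They state the following result.

**Theorem 1.1.** [15, Theorem 3.1] *Under assumptions (A1)–(A10) of [15], which include the endpoint condition for all $T_i$ and $G_i$, the inertial algorithm of [15] converges strongly to a point of $\Omega$.*

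The multi-objective application in [15, Section 4.2] suggests what the endpoint condition excludes. If $\Phi_1,\dots,\Phi_m$ are convex with 1-Lipschitz gradients, then
$$Tx=\operatorname{conv}\{x-\nabla\Phi_j(x):1\le j\le m\} \tag{1.2}$$
is nonexpansive, and its fixed points are the Pareto stationary points (see [10]). However, $Tp=\{p\}$ holds only when $p$ minimizes all the objectives at once.

Sastry and Babu [11] studied Mann and Ishikawa iterations whose selections refer to a given fixed point. Shahzad and Zegeye [12] avoided the endpoint condition by placing the nonexpansiveness assumption on the best approximation operator of $T$, which itself satisfies that condition. Exponential lower bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [6] and, for randomized methods, to Babichenko [1]. Those bounds concern general Lipschitz mappings. The complexity of fixed points of set-valued contractions is studied in [13]. We know of no published lower bound for (1.1) in terms of the size of $Tp$ or the dimension of the values.

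**Question 1.** *How large may the values at a solution be before (1.1) ceases to be solvable with polynomially many evaluations? Can this restriction be dropped for nonexpansive mappings whose values have bounded dimension?*

We answer both parts in Hilbert spaces, for bounds that do not depend on the dimension of the space. Theorems 3.1–3.3 locate the threshold, with its asymptotically exact constant, and determine the order of the logarithm of the cost beyond it. Theorem 3.4 answers the second part negatively. For fixed $k\ge3$ and large $R/\varepsilon$, nonexpansive mappings with values of dimension at most $k$ require
$$\exp\Big(c_k\Big(\frac{\log(R/\varepsilon)}{\log\log(R/\varepsilon)}\Big)^{k-1}\Big)$$
evaluations. The hard mappings are of the form (1.2), composed with a projection. Since Hilbert spaces belong to the setting of [15], the lower bounds apply to every method for the corresponding extension of Theorem 1.1.

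## 2. PRELIMINARIES

Each lower bound will hide a solution at a leaf of a binary tree. The nodes of the tree of depth $n\ge1$ are the binary words of length at most $n$. The root is the empty word, and the leaves are the words of length $n$. We write $v\preceq w$ if $v$ is a prefix of $w$, and $v\prec w$ if it is a proper prefix. The length, parent and sibling of $v$ are $|v|$, $v^-$ and $v'$.

**Lemma 2.1.** (Minkowski–Radon; see [4]) *Let $k\ge1$, and let $\Sigma$ be a compact convex set of dimension at most $k$, with centroid $c$ taken in its affine hull. For every $a\in\Sigma$ there is $b\in\Sigma$ such that $c=\frac1{k+1}a+\frac k{k+1}b$.*

The next lemma rests on the standard greedy partition of a weighted tree. Let $V$ be the set of nodes, and let $\pi_\ell\in\mathbb R^V$ be the indicator of the prefixes of the leaf $\ell$.

**Lemma 2.2.** *Let $\mu$ be a probability measure on the leaves, $\tau\in(0,1)$ and $m\ge1$. Call a leaf heavy if its mass exceeds $\tau$. There are sets $I_0,\dots,I_m$ of leaves, covering all leaves that are not heavy, and vectors $a_0,\dots,a_m\in\mathbb R^V$, such that*
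$$\mu(I_i)\le\frac1{m+1}+\tau,\qquad\|a_i\|^2\le\frac3\tau,\qquad\langle a_i,\pi_\ell\rangle=\mathbf 1_{I_i}(\ell)\quad\text{for every leaf }\ell .$$

*Proof.* We mark nodes, and call a leaf free if none of its prefixes is marked. While the free leaves have mass greater than $\tau$, choose a deepest node whose free leaves have mass greater than $\tau$. Mark it if it is a leaf, and otherwise mark its two children. Each round removes free mass greater than $\tau$. Finally mark the root. At most $2/\tau+1\le3/\tau$ nodes are marked.

The *piece* of a marked node $w$ is the set of leaves whose longest marked prefix is $w$. No node is marked strictly below a previously marked node. Hence the piece consists of the leaves extending $w$ that were free just before $w$ was first marked. It is therefore either one heavy leaf or a set of mass at most $\tau$.

Assign the pieces of the second kind, one at a time, to a set $I_i$ of least current mass. This gives the bound on $\mu(I_i)$.

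Let $\chi_i(w)$ be $1$ if the piece of $w$ was assigned to $I_i$, and $0$ otherwise. For marked $w$, put $a_i(w)=\chi_i(w)-\chi_i(\tilde w)$, where $\tilde w$ is the longest marked proper prefix of $w$; at the root, omit the second term. Put $a_i=0$ at the other nodes. Then $\|a_i\|^2\le3/\tau$, and $\langle a_i,\pi_\ell\rangle$ telescopes to $\mathbf 1_{I_i}(\ell)$. □

An index $j$ is a *record* of $(\lambda_1,\dots,\lambda_m)$ if $\lambda_j\ge\lambda_i$ for all $j<i\le m$. The following recursion is familiar from the binomial transformation of Bentley and Saxe [3].

**Lemma 2.3.** *For integers $d,L\ge0$, there is a sequence in $\{1,\dots,L\}$ of length $\binom{L+d}{d}-1$ such that every initial segment has at most $d$ records.*

*Proof.* Let $\mathsf s(d,L)$ be empty if $dL=0$. Otherwise let it be the concatenation of $\mathsf s(d,L-1)$, the single term $L$, and $\mathsf s(d-1,L)$. Pascal's rule gives the length. An initial segment within the first part has at most $d$ records by induction. A longer one has no record in the first part, one at the middle term, and at most $d-1$ after it. □

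**Lemma 2.4.** *If $\xi>0$ and $M\ge4(n+1)/\xi^2$, then $\mathbb R^M$ contains $2^{n+1}$ unit vectors whose pairwise inner products are at most $\xi$ in absolute value.*

*Proof.* This is the usual random construction. Choose independent uniform vectors in $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, the probability that some pair fails is at most $4^{n+1}e^{-M\xi^2/2}<1$. □

We shall use the smoothed maximum
$$a\vee b:=\max\{a,b\}+\tfrac14(1-|a-b|)_+^2 .$$
It lies between $\max\{a,b\}$ and $\max\{a,b\}+\frac14$.

**Lemma 2.5.** *Let $a$ and $b$ be convex functions whose gradients are $\Lambda$-Lipschitz and bounded in norm by $g$. Then $a\vee b$ is convex, and its gradient is $(\Lambda+2g^2)$-Lipschitz and bounded by $g$. Wherever $a\ge b+1$, the function $a\vee b$ has the same value and gradient as $a$.*

*Proof.* For $|a-b|\le1$ we have $a\vee b=\frac{a+b}2+\frac{1+(a-b)^2}4$. Thus $\vee$ is convex, continuously differentiable and nondecreasing in each argument. Moreover $\nabla(a\vee b)=\omega\nabla a+(1-\omega)\nabla b$, where $\omega$ is $\frac{1+a-b}2$ truncated to $[0,1]$. The claims follow because $\omega$ is $g$-Lipschitz and $\|\nabla a-\nabla b\|\le2g$. □

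## 3. MAIN RESULT

Fix an integer $k\ge1$ and numbers $R>0$ and $\delta\in[0,\infty]$.

**Assumptions**

- (B1) $E_1,E_2,E$ are real Hilbert spaces. The sets $C\subset E_1$ and $D\subset E_2$ are closed, convex and contain $0$. The linear mappings $S:E_1\to E$ and $K:E_2\to E$ have norm at most $1$.
- (B2) The equilibrium problems have single-valued quasi-nonexpansive resolvents $Q_{1,i}$ and $Q_{2,i}$ with parameter $1$, whose fixed point sets are $GMEP(H_{1,i})$ and $GMEP(H_{2,i})$. This holds under the hypotheses of [15, Lemma 2.6].
- (B3) $T_i:C\to CB(C)$ and $G_i:D\to CB(D)$ are quasi-nonexpansive with values of affine dimension at most $k$, and $I-T_i$ and $I-G_i$ are demiclosed at zero.
- (B4) There is $z^*=(p,q)\in\Omega$ such that $\|z^*\|\le R$, $\mathcal H(T_ip,\{p\})\le\delta$ and $\mathcal H(G_iq,\{q\})\le\delta$ for all $i$.

Let $\mathcal Q(k,R,\delta)$ be the class of these problems. Let $\mathcal N(k,R)$ be the subclass of $\mathcal Q(k,R,\infty)$ in which all $T_i$ and $G_i$ are nonexpansive.

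A point $z=(x,y)\in C\times D$ is an *$\varepsilon$-solution* if all the residuals
$$d(x,T_ix),\quad d(y,G_iy),\quad\|x-Q_{1,i}x\|,\quad\|y-Q_{2,i}y\|,\quad\|Sx-Ky\|$$
are at most $\varepsilon$.

A method knows $C,D,S,K$ and the parameters. One *evaluation* at $(x,y)$ returns the entire sets $T_ix$, $G_iy$ and the points $Q_{1,i}x$, $Q_{2,i}y$. All other computation is free. For a class $\mathcal C$, let $\operatorname{comp}(\mathcal C,\varepsilon)$ be the least number of evaluations with which a randomized method can output an $\varepsilon$-solution, with probability at least $1/2$, for every problem in $\mathcal C$. Put
$$\delta_*:=\frac{k+1}{2k}\cdot\frac{\varepsilon^2}{R}.$$

Write $\Gamma z=Sx-Ky$. Let $\mathcal S(z)$ be the list of sets
$$T_ix\times\{y\},\quad\{x\}\times G_iy,\quad\{(Q_{1,i}x,y)\},\quad\{(x,Q_{2,i}y)\},\quad\Big\{z-\frac{\|\Gamma z\|}{\|\Gamma^*\Gamma z\|}\Gamma^*\Gamma z\Big\},$$
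where the last set is $\{z\}$ if $\Gamma z=0$. The distances from $z$ to these sets are exactly the residuals.

**Algorithm 3.1**

**Initialization:** Choose $\eta\in(0,1)$. Put $z_0=0$ and $n=0$.

**Step 1:** If $z_n$ is an $\varepsilon$-solution, stop. Otherwise choose $\Sigma_n\in\mathcal S(z_n)$ with $d(z_n,\Sigma_n)>\varepsilon$.

**Step 2:** Compute the centroid $c_n$ of $\Sigma_n$ and
$$z_{n+1}=P_{C\times D}\big(z_n+\tfrac\eta4(c_n-z_n)\big).$$
Increase $n$ by one and return to **Step 1**.

**Lemma 3.1.** *Assume (B1)–(B4). For $z\in C\times D$ and $\Sigma\in\mathcal S(z)$,*
$$\min_{a\in\Sigma}\|a-z^*\|\le\|z-z^*\|,\qquad\max_{b\in\Sigma}\|b-z^*\|\le\|z-z^*\|+\delta. \tag{3.1}$$

*Proof.* Since $p\in T_ip$ and $\mathcal H(T_ix,T_ip)\le\|x-p\|$, the compact set $T_ix$ has a point within $\|x-p\|$ of $p$. All its points are within $\|x-p\|+\delta$ of $p$. This gives (3.1) for the first set, and the next three are treated in the same way. For the last set, if $\Gamma z\neq0$, then $\Gamma z^*=0$ and $\|\Gamma\|\le2$ show that its squared distance to $z^*$ is
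$$\|z-z^*\|^2-\frac{2\|\Gamma z\|^3}{\|\Gamma^*\Gamma z\|}+\|\Gamma z\|^2\le\|z-z^*\|^2.\qquad\square$$

**Theorem 3.1.** *Assume (B1)–(B4), $\varepsilon^2\le\eta R^2$ and $\delta\le(1-\eta)\delta_*$. Then Algorithm 3.1 finds an $\varepsilon$-solution with at most $1+8R^2/(\eta\varepsilon)^2$ evaluations.*

*Proof.* Put $r_n=\|z_n-z^*\|$, so that $r_0\le R$. Suppose that $r_n\le R$ and that the algorithm does not stop at $z_n$. Lemmas 2.1 and 3.1 give
$$\|c_n-z^*\|\le r_n+\frac{k\delta}{k+1}\le r_n+\frac{(1-\eta)\varepsilon^2}{2R}.$$
Therefore
$$\|c_n-z^*\|^2\le r_n^2+(1-\eta)\varepsilon^2+\frac{\varepsilon^4}{4R^2}\le r_n^2+\Big(1-\frac{3\eta}4\Big)\varepsilon^2 .$$
With $\theta=\eta/4$, and since $\|c_n-z_n\|>\varepsilon$, we obtain
$$r_{n+1}^2\le(1-\theta)r_n^2+\theta\|c_n-z^*\|^2-\theta(1-\theta)\|c_n-z_n\|^2\le r_n^2-\frac{\eta^2\varepsilon^2}8 .$$
Hence Step 2 is performed at most $8R^2/(\eta\varepsilon)^2$ times. □

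For arbitrary $\delta$, a branching search still terminates.

**Theorem 3.2.** *A deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal Q(k,R,\infty)$ with at most $2\cdot5^{6(k+1)R^2/\varepsilon^2}$ evaluations.*

*Proof.* If $z$ is not an $\varepsilon$-solution, choose $\Sigma\in\mathcal S(z)$ with $d(z,\Sigma)>\varepsilon$. The space $X=\operatorname{span}(\Sigma-z)$ has dimension at most $k+1$. By the usual volume estimate, its unit sphere has a $\frac12$-net of at most $5^{k+1}$ points $u$. Declare the points $P_{C\times D}(z+\frac\varepsilon2u)$ to be the successors of $z$.

By (3.1), some $a\in\Sigma$ satisfies $2\langle a-z,z^*-z\rangle\ge\|a-z\|^2$. Thus $\|P_X(z^*-z)\|>\varepsilon/2$, and some net point satisfies $\langle u,z^*-z\rangle\ge\frac78\cdot\frac\varepsilon2$. The corresponding successor reduces the squared distance to $z^*$ by at least $\frac7{16}\varepsilon^2-\frac14\varepsilon^2>\varepsilon^2/6$. Breadth-first search from $0$ therefore meets an $\varepsilon$-solution at depth at most $6R^2/\varepsilon^2$. □

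In both lower bounds we take $N=1$, $C=E_1$, $D=E_2=E=\mathbb R$, $G_1=I$, $K=0$ and zero equilibrium data. We put $Sx=\langle x,e_0\rangle$ for a unit vector $e_0$. Only $T_1$ is unknown. We use the averaging argument of Yao [14] in the following form.

**Lemma 3.2.** *Consider finitely many problems that differ only in the mapping $T_1=T^\ell$. Suppose that each $x$ "exposes" at most a proportion $\omega$ of the indices $\ell$. Suppose also that, whenever $x$ does not expose $\ell$, the set $T^\ell x$ equals a set $Wx$ independent of $\ell$, and no pair $(x,y)$ is an $\varepsilon$-solution of problem $\ell$. Then a method that succeeds on each problem with probability at least $1/2$ needs at least $\frac1{2\omega}-1$ evaluations.*

*Proof.* Fix the random choices of a method that makes at most $J$ evaluations, and answer it with $W$. Its evaluation points and its output expose at most a proportion $(J+1)\omega$ of the indices. On every other problem it follows the same run and fails. Averaging over the random choices gives $(J+1)\omega\ge1/2$. □

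The next theorem shows that the constant in $\delta_*$ and the order of the exponent in Theorem 3.2 are both optimal.

**Theorem 3.3.** *For every $\eta\in(0,1)$ there is $c=c(\eta)>0$ such that, if $k\ge1$, $\varepsilon\le cR$ and $\delta\ge(1+\eta)\delta_*$, then*
$$\operatorname{comp}(\mathcal Q(k,R,\delta),\varepsilon)\ge\exp(ckR^2/\varepsilon^2).$$

*Proof.* Rescale so that $\varepsilon=1$. We may take $R$ large in terms of $\eta$. Decreasing $\delta$ if necessary, assume that $2R\delta=(1+\eta)(1+1/k)$, which is at most $4$. Put
$$\tau=\frac\eta{100},\qquad m=\min\{k,\lceil1/\tau\rceil\},\qquad r=\lfloor k/m\rfloor,$$
$$\rho^2=\frac4{r\tau^2},\qquad n=\Big\lfloor\frac{\tau^3R^2}4\Big\rfloor-1,\qquad\kappa=\frac12\Big(1+\frac1m\Big)(1+8\tau).$$
Then $1/m\le1/k+\tau$, $r\ge\tau k/4$ and $3\kappa^2\le4$. For large $R$ we also have $\delta^2\le\tau$ and $n\ge\tau^3R^2/8$.

*Step 1: the candidate solutions.* Let $\mathcal L$ be the set of $r$-tuples $\ell=(\ell^1,\dots,\ell^r)$ of leaves of the tree of depth $n$. In $E_1=\mathbb Re_0\oplus\mathbb R^{\mathcal L}\oplus(\mathbb R^V)^r$, define
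$$p_\ell=(1-\tau)R\,e_\ell+\rho(\pi_{\ell^1},\dots,\pi_{\ell^r}),\qquad p_\ell'=p_\ell-\delta e_\ell .$$
Since $r(n+1)\rho^2\le\tau R^2$, we have $\|p_\ell\|\le R$.

For $x\in E_1$, let $\bar x=\sum_\ell\mu(\ell)p_\ell$ be its projection onto the simplex $\operatorname{conv}\{p_\ell\}$. Let $\mu^1,\dots,\mu^r$ be the marginals of $\mu$. Say that $x$ *exposes* $\ell$ if $\mu^s(\ell^s)>\tau$ for more than $\tau r$ indices $s$. Each marginal has at most $1/\tau$ heavy leaves. For large $R$, the exposed proportion is therefore at most
$$2^r(2^{-n}/\tau)^{\tau r}\le2^{-\tau rn/2}\le2^{-\tau^5kR^2/64}. \tag{3.2}$$

*Step 2: the mappings.* Apply Lemma 2.2 to each $\mu^s$, obtaining sets $I_i^s$ and vectors $a_i^s$. Put
$$Z(x)=\frac\kappa{r\rho}\prod_{s=1}^r\operatorname{conv}\{a_0^s,\dots,a_m^s\}\subset(\mathbb R^V)^r .$$
This set has dimension at most $rm\le k$. Its points satisfy $\|\zeta\|^2\le3\kappa^2/(r\rho^2\tau)\le\tau$.

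Let $\sigma(x)=-1$ if $\langle x,e_0\rangle\ge0$, and $\sigma(x)=1$ otherwise. Define
$$Wx=\bar x+\sigma(x)\sqrt{1+\tau}\,e_0+Z(x),$$
$$T^\ell x=\begin{cases}[p_\ell,p_\ell']+\sigma(x)\min\{1,\|x-p_\ell\|\}\,e_0&\text{if $x$ exposes $\ell$,}\\ Wx&\text{otherwise.}\end{cases}$$
The $e_0$-coordinate shows that
$$d(x,Wx)>1,\qquad d(x,T^\ell x)\ge\min\{1,\|x-p_\ell\|\}. \tag{3.3}$$
The point $p_\ell$ exposes $\ell$, so $T^\ell p_\ell=[p_\ell,p_\ell']$. By (3.3), $F(T^\ell)=\{p_\ell\}$ and $I-T^\ell$ is demiclosed at zero. Also, (B4) holds with $z^*=(p_\ell,0)$.

*Step 3: quasi-nonexpansiveness.* We must show that $\mathcal H(T^\ell x,[p_\ell,p_\ell'])\le\|x-p_\ell\|$. This is immediate if $x$ exposes $\ell$, so suppose that it does not. For $w=\bar x+\sigma(x)\sqrt{1+\tau}\,e_0+\zeta\in Wx$,
$$\|w-p_\ell\|^2\le\|x-p_\ell\|^2+1+2\tau-2\langle\zeta,p_\ell-\bar x\rangle. \tag{3.4}$$
If $\zeta=\frac\kappa{r\rho}(a^1_{i_1},\dots,a^r_{i_r})$, then
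$$\langle\zeta,p_\ell-\bar x\rangle=\frac\kappa r\sum_{s=1}^r\big(\mathbf 1_{I^s_{i_s}}(\ell^s)-\mu^s(I^s_{i_s})\big). \tag{3.5}$$
For at least $(1-\tau)r$ indices $s$, we can choose $i_s$ with $\ell^s\in I^s_{i_s}$. For this choice,
$$2\langle\zeta,p_\ell-\bar x\rangle\ge2\kappa\Big(\frac m{m+1}-2\tau\Big)\ge(1+8\tau)(1-4\tau)\ge1+2\tau .$$
By (3.4), some $w^*\in Wx$ satisfies $\|w^*-p_\ell\|\le\|x-p_\ell\|$.

For every $\zeta\in Z(x)$, (3.5) and convexity give
$$-2\langle\zeta,p_\ell-\bar x\rangle\le2\kappa\Big(\frac1{m+1}+\tau\Big)\le(1+8\tau)\Big(\frac1m+2\tau\Big)\le\frac1k+12\tau. \tag{3.6}$$
At least one $\ell^s$ is not heavy, so $\mu(\ell)\le\tau$. Hence, for every $w\in Wx$,
$$\begin{aligned}\|w-p_\ell\|^2-\|w-p'_\ell\|^2&=2\delta(1-\tau)R(1-\mu(\ell))-\delta^2\\&\ge(1+\eta)\Big(1+\frac1k\Big)(1-2\tau)-\tau\ \ge\ 1+\frac1k+\eta-9\tau .\end{aligned}$$
The last quantity exceeds $1+\frac1k+14\tau$. By (3.4) and (3.6), all of $Wx$ lies within $\|x-p_\ell\|$ of $p'_\ell$. In particular, both ends of $[p_\ell,p'_\ell]$, and so the whole segment, lie within $\|x-p_\ell\|$ of $w^*$. This proves the required inequality.

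The theorem now follows from Lemma 3.2, (3.2) and (3.3). □

The mappings just constructed are discontinuous. To obtain nonexpansive ones, we build $2^n$ smooth convex functions that have at most $k+1$ distinct gradients at each point of a polytope. The terms $-x_v-\gamma|v|$ below come from the chain functions of Nemirovsky and Yudin [9], and local smoothing of such functions is used in [5]. The additional terms $Y_v$ force the gradients for different leaves to coincide.

Let $k\ge2$ and $L\ge1$ be integers, and put
$$n=\binom{L+k-1}{k-1}-1,\qquad\gamma=2n+3,\qquad h=2\gamma(n+1),\qquad M=64(n+1)n^2h^2. \tag{3.7}$$
Take $\lambda_1,\dots,\lambda_n$ from Lemma 2.3 with $d=k-1$. By Lemma 2.4, choose unit vectors $u_v\in\mathbb R^M$, one for each non-root node, with $|\langle u_v,u_w\rangle|\le1/(4nh)$ for $v\ne w$. For $x\in\mathbb R^M$ and leaves $\ell$, write
$$x_v=\langle u_v,x\rangle,\qquad p_\ell=h\sum_{\emptyset\ne v\preceq\ell}u_v,\qquad\Pi=\operatorname{conv}\{p_\ell\}.$$
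Then $\|p_\ell\|\le nh$, and $(p_\ell)_v$ differs from $h\mathbf 1_{v\preceq\ell}$ by at most $\frac14$. Consequently, for $x\in\Pi$,
$$-\tfrac14\le x_v\le h+\tfrac14,\qquad x_w\le x_v+\tfrac12\quad\text{if }v\preceq w. \tag{3.8}$$

Put $\Phi_\emptyset=-h$. For non-root nodes $v$, define convex functions on $\mathbb R^M$ by
$$\begin{aligned}A_v&=h^{\lambda_{|v|}}(x_v-2|v|),\\ Y_v&=A_v\ \text{ if $v$ is a leaf},\qquad Y_v=A_v\vee(Y_{v0}\vee Y_{v1})\ \text{ otherwise},\\ U_v&=\big(Y_{v'}\vee(-x_v)\big)-\gamma|v|,\\ \Phi_v&=\Phi_{v^-}\vee U_v .\end{aligned}$$
Along a path away from the root, $Y_v$ is nonincreasing and $\Phi_v$ is nondecreasing. Moreover,
$$\max_{w\succeq v}A_w\le Y_v\le\max_{w\succeq v}A_w+\frac n2. \tag{3.9}$$

**Lemma 3.3.** *Let $x\in\Pi$.*

1. *As $\ell$ ranges over the leaves, $\nabla\Phi_\ell(x)$ takes at most $k+1$ values.*
2. *At most one leaf satisfies $\Phi_\ell(x)<2-h/2$. If there is one, the gradients at $x$ for the other leaves take at most $k-1$ values.*
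3. *For every leaf $\ell$, we have $\Phi_\ell(p_\ell)=-h$.*

*Proof.* In Steps 1–4, all values and gradients are taken at $x$. We repeatedly use the last assertion of Lemma 2.5. Call a non-root node $v$ *full* if $x_v\ge2|v|+1$. In that case $Y_v\ge A_v\ge h^{\lambda_{|v|}}\ge h$. Call $v$ *open* if it is full and $\Phi_v\le Y_v-\gamma|v|-1$.

*Step 1: if $v$ is not open, then $\nabla\Phi_w=\nabla\Phi_v$ for all $w\succeq v$.* By induction along the path from $v$ to $w$, it suffices to show that $U_w\le\Phi_v-1$ for all $w\succ v$.

Suppose that $v$ is not full. By (3.8), every $u\succ v$ has $x_u\le2|u|-\frac12$, and so $A_u\le-h/2$. Thus $Y_{w'}\le0$ by (3.9), and
$$U_w\le\tfrac12-\gamma-\gamma|v|\le-x_v-\gamma|v|-1\le\Phi_v-1 .$$
Suppose instead that $v$ is full. Then $\Phi_v>Y_v-\gamma|v|-1$, and
$$U_w\le Y_v+\tfrac14-\gamma-\gamma|v|\le\Phi_v-1 .$$

*Step 2: if $v$ is open, then $Y_{v'}\le Y_v-1$, the node $v'$ is not open, and $\nabla\Phi_{v'}=\nabla Y_v$.* The first claim follows from $Y_{v'}-\gamma|v|\le U_v\le\Phi_v$. It cannot hold for both siblings, which gives the second claim. Since $Y_v\ge h\ge1-x_{v'}$, we have $U_{v'}=Y_v-\gamma|v|$ and $\nabla U_{v'}=\nabla Y_v$. Finally, $\Phi_{v^-}\le\Phi_v\le U_{v'}-1$, which gives the third claim.

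*Step 3: counting gradients.* Start at the root $v_0$ and pass to an open child for as long as possible. By Step 2, this defines a unique path $v_0\prec v_1\prec\dots\prec v_m$. By Steps 1 and 2, a leaf $\ell$ that does not extend $v_m$ satisfies $\nabla\Phi_\ell=\nabla Y_{v_j}$ for some $1\le j\le m$.

Suppose that $j$ is not a record of $(\lambda_1,\dots,\lambda_m)$. Then $\lambda_i>\lambda_j$ for some $j<i\le m$. Since $v_i$ is full and $A_{v_j}\le h^{\lambda_j}(h-1)$,
$$Y_{v_{j+1}}\ge A_{v_i}\ge h^{\lambda_j+1}\ge A_{v_j}+1 .$$
Also $Y_{v_{j+1}}\ge Y_{v_{j+1}'}+1$ by Step 2. Hence $\nabla Y_{v_j}=\nabla Y_{v_{j+1}}$. It follows that each $\nabla Y_{v_j}$ equals $\nabla Y_{v_i}$ for a record $i$, and there are at most $k-1$ records.

If $m<n$, neither child of $v_m$ is open, so the leaves extending $v_m$ contribute at most two further gradients. If $m=n$, they contribute one. This proves (1).

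*Step 4: small values.* Suppose that $\Phi_\ell<2-h/2$, and let $\emptyset\ne v\preceq\ell$. From $-x_v-\gamma n\le\Phi_v\le\Phi_\ell$ we get
$$x_v>h/2-2-\gamma n=2n+1 .$$
Thus $v$ is full. It is also open, because $\Phi_v<0<h-\gamma n-1$. Hence $m=n$ and $\ell=v_n$, and (2) follows from Step 3.

*Step 5: the value at $p_\ell$.* At $p_\ell$, for $\emptyset\ne v\preceq\ell$, (3.9) gives $Y_{v'}\le-\frac74h+\frac n2\le-h$. Also $-x_v\le-h+\frac14$. Hence $U_v\le-h+\frac12-\gamma\le-h-1$. Since $\Phi_\emptyset=-h$, (3) follows by induction along the path. □

**Theorem 3.4.** *Let $k\ge2$ and $L\ge1$, and define $n,h,M$ by (3.7). If $R/\varepsilon\ge h^{2L+3}$, then*
$$\operatorname{comp}(\mathcal N(k,R),\varepsilon)\ge2^{n-1}-1,$$
*and this holds already for $E_1=\mathbb R^{M+1}$. Consequently, for fixed $k$ and all sufficiently large $R/\varepsilon$,*
$$\log\operatorname{comp}(\mathcal N(k,R),\varepsilon)\ge c_k\Big(\frac{\log(R/\varepsilon)}{\log\log(R/\varepsilon)}\Big)^{k-1}$$
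*with $c_k>0$, in a dimension polylogarithmic in $R/\varepsilon$. For $k\ge3$, no bound polynomial in $R/\varepsilon$ is possible.*

*Proof.* Write the points of $E_1=\mathbb Re_0\oplus\mathbb R^M$ as $(t,x)$. Let $(\bar t,\bar x)$ be the projection of $(t,x)$ onto $[-1,1]\times\Pi$. For leaves $\ell$ and $w$, put
$$\Psi^\ell_w(t,x)=\begin{cases}\Phi_w(x)+t&\text{if }w\ne\ell,\\ (\Phi_\ell(x)+t)\vee(-h/2)&\text{if }w=\ell.\end{cases}$$
The smoothed maxima in these functions are nested to depth at most $3n$, and all gradients involved have norm at most $\sqrt2h^L$. By Lemma 2.5, $\Psi^\ell_w$ is convex with a $\Lambda$-Lipschitz gradient, where $\Lambda=12nh^{2L}$. Hence $I-\Lambda^{-1}\nabla\Psi^\ell_w$ is nonexpansive by the Baillon–Haddad theorem (see [2]). Define
$$T^\ell(t,x)=\operatorname{conv}\big\{(\bar t,\bar x)-\Lambda^{-1}\nabla\Psi^\ell_w(\bar t,\bar x):w\text{ a leaf}\big\}.$$
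Comparing convex combinations with equal coefficients shows that $T^\ell$ is nonexpansive. Since $E_1$ is finite-dimensional, $I-T^\ell$ is demiclosed at zero.

By Lemma 3.3(3), $\nabla\Psi_\ell^\ell(0,p_\ell)=0$. Thus $(0,p_\ell)$ is a fixed point of $T^\ell$. It lies in $\ker S$ and has norm at most $nh$.

Say that $(t,x)$ *exposes* $\ell$ if $\Phi_\ell(\bar x)<2-h/2$. By Lemma 3.3(2), each point exposes at most one leaf, and for that leaf $T^\ell(t,x)$ is the convex hull of at most $k$ points. If $\ell$ is not exposed, then $\Phi_\ell(\bar x)+\bar t\ge1-h/2$, and so
$$T^\ell(t,x)=\{\bar t-\Lambda^{-1}\}\times\operatorname{conv}\{\bar x-\Lambda^{-1}\nabla\Phi_w(\bar x):w\text{ a leaf}\}.$$
This set does not depend on $\ell$, and it has dimension at most $k$ by Lemma 3.3(1). If $|t|\le1$, its distance from $(t,x)$ is at least $\Lambda^{-1}$. If $|t|>1$, then $|S(t,x)|>\Lambda^{-1}$. In both cases some residual is at least $\Lambda^{-1}$.

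Rescale the problem by the factor $R/(nh)$. It then belongs to $\mathcal N(k,R)$, and the residual bound becomes
$$\frac R{12n^2h^{2L+1}}>\frac R{h^{2L+3}}\ge\varepsilon .$$
Lemma 3.2 with $\omega=2^{-n}$ gives the first assertion.

For fixed $k$ we have $\log h=O_k(\log(L+1))$ and $L^{k-1}/(k-1)!\le n\le(L+1)^{k-1}$. We may therefore choose $L$ of order $\log(R/\varepsilon)/\log\log(R/\varepsilon)$. Since $M=O(n^7)$, the remaining assertions follow. □

**Remark 3.1.** The difficulty in Theorem 3.4 comes from combining the fixed point problem with one linear equation. After rescaling, $T^\ell$ takes values in the ball of radius $2R$. Put $s=\varepsilon/(4R)$, and apply Nadler's iteration [8] to $(1-s)T^\ell$, starting from $0$ and selecting nearest points. After $j$ steps the residual for $T^\ell$ is at most $2R(1-s)^j+2sR$. The fixed point problem alone therefore costs only $O((R/\varepsilon)\log(R/\varepsilon))$ evaluations.

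## 4. APPLICATION

### 4.1. Common Solutions of Equilibrium and Fixed Point Problems.

An equilibrium constraint can take the place of the split equality.

**Corollary 4.1.** *Theorem 3.4 remains true for problems with $S=K=0$ whose only nontrivial data are one nonexpansive mapping $T_1$ and one known convex quadratic function $\varphi$.*

*Proof.* Use the same mappings $T^\ell$, with $F=0$, $B=0$ and $\varphi(t,x)=t^2/2$. The resolvent is $(t,x)\mapsto(t/2,x)$. It fixes $(0,p_\ell)$ and commutes with rescaling. For $|t|>1$ its residual exceeds $\frac12>\Lambda^{-1}$. The rest of the proof is unchanged. □

### 4.2. Fixed Point Sets of Multi-Valued Contractions.

Let $T$ be the pointwise convex hull of $k+1$ single-valued $(1-s)$-contractions of the unit ball. Then $F(T)$ is the image of a $k$-simplex under a mapping that is $(1/s)$-Lipschitz for the $\ell_1$-norm. Hence, for $r\le1$, it contains only $O_k((sr)^{-k})$ points at mutual distance at least $r$. For $k\ge3$, no bound polynomial in $1/(sr)$ holds for general contractions with $k$-dimensional values.

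**Corollary 4.2.** *Let $k,L,n,h,M$ be as in (3.7), and let $s=h^{-2L-4}$. There is a multi-valued $(1-s)$-contraction of the unit ball of $\mathbb R^M$, with convex values of dimension at most $k$, that has $2^n$ fixed points at mutual distance at least $1/(8n)$.*

*Proof.* Let $\bar x=P_\Pi x$ and $W_\ell x=\bar x-\Lambda^{-1}\nabla\Phi_\ell(\bar x)$. The mapping $x\mapsto(1-s)\operatorname{conv}\{W_\ell x:\ell\text{ a leaf}\}$ is a $(1-s)$-contraction of the ball of radius $2nh$. Its values have dimension at most $k$.

Let $x=x^\ell$ be the fixed point of $(1-s)W_\ell$. Then $\Lambda^{-1}\nabla\Phi_\ell(\bar x)=\bar x-x-sW_\ell x$, and $\langle\bar x-x,\bar x-p_\ell\rangle\le0$. By convexity,
$$\Phi_\ell(\bar x)+h\le\langle\nabla\Phi_\ell(\bar x),\bar x-p_\ell\rangle\le\Lambda s(2nh)^2=48n^3/h^2\le1 .$$
For $\emptyset\ne v\preceq\ell$, it follows that $\max\{A_{v'}(\bar x),-\bar x_v\}\le1-h+\gamma n\le-h/2$. Thus $\bar x_v\ge h/2$ and $\bar x_{v'}\le2n\le h/4$.

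Applying this at the first node where two leaves differ shows that the projections of their fixed points are at least $h/4$ apart. The same then holds for the fixed points. Rescale by $1/(2nh)$. □

## 5. NUMERICAL EXAMPLES

The following values are computed directly from the formulas above.

For segment-valued mappings with $R=1$ and $\varepsilon=10^{-2}$, we have $\delta_*=10^{-4}$. With $\eta=\frac12$, Algorithm 3.1 handles every $\delta\le5\cdot10^{-5}$ in at most $320001$ evaluations.

For $k=L=3$, (3.7) gives $n=9$, $\gamma=21$ and $h=420$. Table 1 lists the exponents. No initial segment has more than two records, so the $512$ functions $\Phi_\ell$ have at most four distinct gradients at each point of $\Pi$.

TABLE 1. Exponents and records for $k=L=3$

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda_m$ | 1 | 1 | 2 | 1 | 2 | 3 | 1 | 2 | 3 |
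| Number of records of $(\lambda_1,\dots,\lambda_m)$ | 1 | 2 | 1 | 2 | 2 | 1 | 2 | 2 | 2 |

**Remark 5.1.** Apart from the constant in $\delta_*$, we have not optimized the constants. The lower bounds become large only at very high accuracy.

## 6. CONCLUSIONS

For quasi-nonexpansive mappings on Hilbert spaces with convex values of dimension at most $k$, the endpoint condition of [15] can be relaxed at polynomial cost up to the radius $\frac{k+1}{2k}\varepsilon^2/R$, asymptotically as $\varepsilon/R\to0$. Beyond this radius by any fixed factor, the optimal dimension-free cost is $\exp(\Theta(kR^2/\varepsilon^2))$. If the condition is dropped altogether, the cost is superpolynomial even for one nonexpansive mapping with three-dimensional values and one linear equation.

For nonexpansive mappings, a gap remains between Theorems 3.2 and 3.4. We do not know whether a quasi-polynomial method exists for each fixed $k$, or whether a polynomial one exists for $k=2$.
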